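\documentclass[11pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\lev}{L\'evy }

\title[The cost of periodic exercise opportunities]{A mean waiting time law for the cost of periodic exercise opportunities in L\'evy models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the American put on one asset or on a basket, with finite or infinite maturity, when early exercise is confined to the arrival times of an independent renewal process with square-integrable intervals. The interest rate is positive and the dividend yields are nonnegative. The log-prices form a \lev process with jumps of any activity, whose Gaussian covariance is zero or invertible; for one asset this last condition is automatic. We show that, as the intervals are scaled to zero, the first-order loss of value is the mean waiting time multiplied by an explicit constant that does not depend on the interval distribution. In particular, to first order, Poisson dates cost twice as much as equally spaced dates of the same rate. The result holds for almost every strike at which immediate exercise is not optimal, and for every such strike if the process has densities.

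\noindent{\small AMS 2020 Subject Classifications: 60G40, 60G51, 60K05, 91G20}
\end{abstract}

\maketitle

\section{Introduction}

An American option may be exercised at any moment, whereas many contracts and most pricing algorithms allow exercise only on discrete dates. Equally spaced dates give the Bermudan option, which has no simple pricing formula. Poisson dates, introduced by Dupuis and Wang \cite{DW02}, are more tractable. For these, P\'erez and Yamazaki \cite{PY} proved that barrier strategies solve the perpetual put and call problems in exponential \lev models, and found the prices when the jumps are one-sided. Poisson dates have since been suggested as a proxy for deterministic ones \cite{PPY}, and Erlang intervals interpolate between the two \cite{ST}. To use such proxies, one needs to know what the restriction costs and how that cost depends on the law of the intervals.

In this paper, we answer both questions to first order for the put on a basket of $d\ge1$ assets, with finite or infinite maturity. We assume a positive interest rate, nonnegative dividend yields, square-integrable intervals, and a Gaussian covariance that is zero or invertible. We impose no regularity on the \lev measure or on the exercise boundary. The results concern strikes at which immediate exercise is not optimal; if the process has no densities, a null set of strikes is excluded.

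First, we show that the interval distribution matters only through the \emph{mean waiting time} until the next opportunity. A Bermudan option with spacing $h$ is therefore matched, up to $o(h)$, by Poisson dates of rate $2/h$. With the rate $1/h$, the first-order loss is doubled.

Second, we identify the coefficient. It is the expected discounted rate of the early exercise premium at the optimal exercise time. This rate is counted in full when the price jumps into the interior of the exercise region, and with weight $1/2$ when it arrives on the boundary. Without a Gaussian part, the boundary contributes nothing.

The closest rigorous results that we know concern diffusions. Dupuis and Wang found the first-order loss for perpetual problems in dimension one, for Poisson dates in the Black--Scholes model \cite{DW02} and for equally spaced dates \cite{DW05}. Lai et al.\ \cite{LYA} studied continuity corrections for random walk approximations of Brownian stopping problems. For finite maturity and one asset, formal matched expansions were given by Howison \cite{H} for the Bermudan put, and by Howison et al.\ \cite{HRW} for the penalty approximation, which is the Poisson problem. The latter paper also treats jump-diffusions formally, and it observes the factor two between the two corrections in the Black--Scholes model. Our theorem proves that this factor is one instance of a law valid for renewal dates and general jumps. It also justifies the first step of the extrapolation of Geske and Johnson \cite{GJ}, which is commonly applied in \lev models \cite{FO}.

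The proof borrows the blow-up and nondegeneracy arguments for the obstacle problem from Caffarelli \cite{C}, and the relaxed limits of Barles and Perthame \cite{BP}. In place of a regularity theory for the nonlocal free boundary, we vary the strike and use differentiability almost everywhere. The independence of the interval law comes from a Wiener--Hopf identity (Lemma \ref{lem_profile}), whose Gaussian case is classical; see Siegmund \cite{S}.

Section \ref{sec_problem} formulates the problem and states the theorem. Section \ref{sec_reduction} reduces it to the behavior at the point where the exercise region is entered, and Section \ref{sec_cost} completes the proof. Section \ref{sec_one_sided} gives closed forms in the spectrally one-sided case.

\section{Our problem}\label{sec_problem}

Let $X$ be a \lev process in $\R^d$ with $X_0=0$, Gaussian covariance $\Sigma$ and \lev measure $\nu$. The log-prices are $X^x:=x+X$. Fix a strike $K>0$ and a maturity $T\in(0,\infty]$, and put $g(x):=K-\sum_ie^{x_i}$. Let $G,G_1,G_2,\ldots$ be i.i.d.\ positive random variables independent of $X$, and let $\Gamma_n:=G_1+\cdots+G_n$, with $\Gamma_0=0$. We write $|y|:=\max_i|y_i|$, $\|y\|$ for the Euclidean norm, and $\one:=(1,\ldots,1)$. Inequalities between vectors are coordinatewise.

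The following is in force throughout.

\begin{assump}\label{assump}
(i) The interest rate $r$ is positive, and $\E e^{X^i_1}=e^{r-\delta_i}$ with $\delta_i\ge0$ for each $i$.
(ii) $\Sigma$ is zero or invertible.
(iii) $\E G^2<\infty$.
\end{assump}

The American price is
\[
V(t,x):=\sup_{\rho\le T-t}\E\big[e^{-r\rho}g^+(X^x_\rho)1_{\{\rho<\infty\}}\big],
\]
where $\rho$ runs over stopping times. For $h>0$, define $V_h(t,x)$ in the same way, using the stopping times of the filtration generated by $X$ and the dates $h\Gamma_n$ that take values in $\{h\Gamma_n:n\ge0\}\cup\{T-t\}$. The long-run mean waiting time until the next date is $wh$, where
\[
w:=\frac{\E G^2}{2\E G}.
\]
Let
\[
z:=V-g,\qquad D_t:=\{x:z(t,x)=0\}\quad(t<T),\qquad \tau_{t,x}:=\inf\{u\ge0:X^x_u\in D_{t+u}\}\wedge(T-t).
\]

\begin{remark}[Classical case]\label{rem_classical}
(i) $V$ is continuous and nonincreasing in $t$. The process $e^{-ru}V(t+u,X^x_u)$ is a supermartingale, and it is a martingale up to the first time that $V=g^+$; see \cite[Chapter I]{PS}. A nonnegative supermartingale is absorbed at zero, so the martingale property persists up to $\tau_{t,x}$.

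(ii) As a function of the prices $(e^{x_i})_i$, $z$ is convex. It is also nondecreasing, because $\E e^{-r\rho+X^i_\rho}\le1$. Hence $z(t,\cdot)$ is convex and nondecreasing in $x$. Moreover, $0\le z\le\sum_ie^{x_i}$.

(iii) The sets $D_t$ are closed, increase with $t$ and lie in $\{g\ge0\}$. They are nonempty, since $g^+\le\sum_i(K/d-e^{x_i})^+$ and a perpetual put on one asset is exercised below a positive barrier \cite{M}.
\end{remark}

Put $a(x):=rK-\sum_i\delta_ie^{x_i}$ and
\[
f(t,x):=a(x)-\int z(t,x+y)\,\nu(\diff y),\qquad x\in D_t.
\]
This is the rate of the early exercise premium (see \cite{LM13} for $d=1$). We shall see that $0\le f\le rK$, and that $f>0$ in the interior of $D_t$. With $\tau:=\tau_{0,x}$, define
\[
\sJ:=\{\tau<T,\ X^x_\tau\in\operatorname{int}D_\tau\},\qquad \sC:=\{\tau<T,\ X^x_\tau\in\partial D_\tau\},
\]
and
\begin{equation}\label{def_C}
C(x):=\E\big[e^{-r\tau}f(\tau,X^x_\tau);\sJ\big]+\frac12\E\big[e^{-r\tau}f(\tau,X^x_\tau);\sC\big].
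\end{equation}
This constant involves only the American problem.

\begin{theorem}\label{thm_main}
Under Assumption \ref{assump}, fix $x\in\R^d$ and $T\in(0,\infty]$. For Lebesgue-almost every $K$ such that $x\notin D_0$,
\begin{equation}\label{main}
V(0,x)-V_h(0,x)=wh\,C(x)+o(h),\qquad h\downarrow0.
\end{equation}
For these strikes, the second term of \eqref{def_C} vanishes if $\Sigma=0$. The exceptional set of strikes does not depend on the law of $G$. It is empty if $X_t$ has a density for every $t>0$, in particular if $\Sigma$ is invertible.
\end{theorem}

Since $x\notin D_0$, the date $0$ is not used for small $h$, so it may be removed, as in \cite{PY}. Write $V^{\rm B}_h$ for the Bermudan price with spacing $h$ (here $w=1/2$) and $V^{\rm P}_\lambda$ for the price under Poisson dates of rate $\lambda=1/h$ (here $w=1$). All prices below are taken at $(0,x)$.

\begin{corollary}\label{cor}
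For the models and strikes of Theorem \ref{thm_main},
\[
V^{\rm B}_h=V^{\rm P}_{2/h}+o(h)=\tfrac12\big(V+V^{\rm P}_{1/h}\big)+o(h)\qquad\text{and}\qquad V=2V^{\rm B}_{h/2}-V^{\rm B}_h+o(h).
\]
Erlang intervals with $k$ phases and mean $h$ cost $\frac{k+1}{2k}hC(x)+o(h)$.
\end{corollary}

\begin{remark}[Call case]
Let $d=1$ and $\delta>0$. Taking the stock as num\'eraire turns the call into a put with interest rate $\delta$ and dividend yield $r$, and with spot and strike interchanged. The law of the dates is unchanged. Hence Theorem \ref{thm_main} also holds for the call, with $g(x)=e^x-K$ and $a(x)=\delta e^x-rK$.
\end{remark}

\section{Reduction to the entrance point}\label{sec_reduction}

We use three standard small-time limits. Let $\kappa>0$ satisfy $\nu(|y|=\kappa)=0$, and let $B$ be a centered Brownian motion with covariance $\Sigma$. As $u\downarrow0$:
\begin{itemize}
\item[(L1)] $u^{-1}(1+\sum_ie^{y_i})\p(X_u\in\diff y)\to(1+\sum_ie^{y_i})\nu(\diff y)$ weakly on $\{|y|>\kappa\}$;
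\item[(L2)] $u^{-1}\E[\|X_u\|^2;|X_u|\le\kappa]\to\operatorname{tr}\Sigma+\int_{|y|\le\kappa}\|y\|^2\nu(\diff y)$;
\item[(L3)] the process $(X_{uv}/\sqrt u)_{v\ge0}$ converges in law to $B$.
\end{itemize}
See \cite[Chapter 15]{Kal}. The exponential weights in (L1) are obtained by Esscher transforms.

\subsection{The exercise region}
For $t<T$, let
\[
\gamma(t,x):=\min\{b\in\R:x-b\one\in D_t\}.
\]
By Remark \ref{rem_classical}, $\gamma$ is finite, $1$-Lipschitz in $x$, and nonincreasing and right-continuous in $t$. It satisfies $\gamma(t,x+b\one)=\gamma(t,x)+b$. The interior and the boundary of $D_t$ are $\{\gamma(t,\cdot)<0\}$ and $\{\gamma(t,\cdot)=0\}$.

The cost of a forced wait of length $u\le T-t$ is
\[
\alpha(t,x;u):=V(t,x)-e^{-ru}\E V(t+u,X^x_u).
\]
Put
\[
a_u(x):=g(x)-e^{-ru}\E g(X^x_u)=K(1-e^{-ru})-\sum_ie^{x_i}(1-e^{-\delta_iu}).
\]
Then $a_u\le rKu$, $a_u/u\to a$ locally uniformly as $u\downarrow0$, and
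\begin{equation}\label{alpha_z}
\alpha(t,x;u)=z(t,x)-e^{-ru}\E z(t+u,X^x_u)+a_u(x).
\end{equation}
Using the martingale property up to $\tau_{t,x}\wedge u$, and the bound $V\ge g$ after $\tau_{t,x}$, we obtain
\begin{equation}\label{alpha_bound}
0\le\alpha(t,x;u)\le rKu\,\p(\tau_{t,x}<u).
\end{equation}

For $d=1$, part (iii) of the next lemma goes back to Lamberton and Mikou \cite{LM08}.

\begin{lemma}\label{lem_region}
(i) For $x\in D_t$, we have $0\le f(t,x)\le rK$ and $\limsup_{u\downarrow0}\alpha(t,x;u)/u\le f(t,x)$. If $\gamma(t,x)<0$, then $\alpha(t,x;u)/u\to f(t,x)$.

(ii) For $x\in D_t$, we have $f(t,x)\ge rK(1-e^{\gamma(t,x)})$.

(iii) $\gamma$ is continuous on $[0,T)\times\R^d$.
\end{lemma}

\begin{proof}
(i) By (L1) and the continuity of $z$,
\[
\liminf_{u\downarrow0}u^{-1}\E z(t+u,X^x_u)\ge\int z(t,x+y)\nu(\diff y).
\]
If $\gamma(t,x)<0$, then $z(t+u,\cdot)$ vanishes on a fixed neighborhood of $x$, so the limit exists and equality holds. Now apply \eqref{alpha_z} and $\alpha\ge0$.

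(ii) Let $x':=x-\gamma(t,x)\one\in D_t$ and $\lambda:=e^{\gamma(t,x)}\le1$. Since $z$ is convex in the prices and vanishes for small prices, $z(t,x+y)\le\lambda z(t,x'+y)$. Also $a(x)=(1-\lambda)rK+\lambda a(x')$. Hence $f(t,x)\ge(1-\lambda)rK+\lambda f(t,x')$.

(iii) Only left-continuity in $t$ is in question. If it fails, then after a shift along $\one$ we have $\gamma(t,x)<0<\gamma(t-,x)$ at some point. In that case $\p(\tau_{t-u,x}<u)\to0$, and \eqref{alpha_bound} gives $\alpha(t-u,x;u)=o(u)$. But \eqref{alpha_z} and (L1) give $\alpha(t-u,x;u)\ge uf(t,x)+o(u)$, and $f(t,x)>0$ by (ii).
\end{proof}

\subsection{The loss}
Let $R(t):=\min\{\Gamma_n-t:\Gamma_n\ge t\}$, and let $U$ be the renewal measure of $(\Gamma_n)$. Then
\[
\p(R(t)>v)\le U([0,1])\sum_{j\ge0}\p(G>v+j),
\]
and the right-hand side is integrable in $v$. Together with the renewal-reward theorem, this shows that
\begin{equation}\label{renewal}
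\{R(t):t\ge0\}\ \text{is uniformly integrable},\qquad \frac1t\int_0^t\E R(u)\diff u\xrightarrow{t\uparrow\infty}w.
\end{equation}
Put $c_0:=rK\sup_t\E R(t)$ and $\ell_h:=V-V_h$. Exercise at the first opportunity at or after $\tau_{t,x}$ loses at most $rK$ times the mean delay, because $a_u\le rKu$. Therefore
\begin{equation}\label{loss_bound}
0\le\ell_h\le\min(z,c_0h).
\end{equation}
If the next date is $hv$ time units away, the normalized loss is
\[
\Lambda_h(t,x;v):=\frac1h\Big(\alpha(t,x;\theta)+e^{-r\theta}\E\ell_h(t+\theta,X^x_\theta)\Big),\qquad\theta:=hv\wedge(T-t).
\]
It satisfies $0\le\Lambda_h\le rKv+c_0$. Dynamic programming gives
\begin{equation}\label{dp}
\ell_h(t,x)/h=\min\big\{z(t,x)/h,\ \E\Lambda_h(t,x;G)\big\},\qquad t<T.
\end{equation}
Finally, put $\bar\Lambda_h(t,x):=\E\Lambda_h(t,x;R(t/h))\in[0,2c_0]$ for $t<T$, and $\bar\Lambda_h(T,\cdot):=0$.

\begin{lemma}\label{lem_reduction}
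For every stopping time $\rho\le\tau$ of $X$,
\[
\ell_h(0,x)/h\le\E\big[e^{-r\rho}\bar\Lambda_h(\rho,X^x_\rho)\big].
\]
Equality holds if $z(t,X^x_t)>c_0h$ for all $t<\rho$.
\end{lemma}

\begin{proof}
Along the times $t=h\Gamma_n\wedge T$, the sequence $e^{-rt}V_h(t,X^x_t)$ is a bounded supermartingale. It is a martingale until the first date at which $V_h=g$. With $\rho^+:=(\rho+hR(\rho/h))\wedge T$, optional sampling gives
\[
V_h(0,x)\ge\E\big[e^{-r\rho^+}V_h(\rho^+,X^x_{\rho^+})\big].
\]
Under the extra condition, \eqref{loss_bound} gives $V_h>g$ at all dates before $\rho$, so equality holds. Subtract this from $V(0,x)=\E[e^{-r\rho}V(\rho,X^x_\rho)]$. The claim follows from the strong Markov property at $\rho$ and the independence of $X$ and the dates.
\end{proof}

\subsection{Regular starting points}
For $x\notin D_0$, let
\[
Y_t:=\gamma(t,X^x_t),\qquad\tau(\eta):=\inf\{t<T:Y_t\le\eta\}\wedge T,
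\]
so that $\tau(0)=\tau$. Let $\omega(\eta):=z(\tau,X^x_\tau+\eta\one)$ on $\sC$, and $\omega(\eta):=0$ elsewhere. We call $x$ \emph{regular} if:
\begin{itemize}
\item[(a)] a.s., $\tau(\eta)\to\tau$ as $\eta\downarrow0$, and $\inf_{t<\tau}Y_t>0$ outside $\sC$;
\item[(b)] a.s.\ on $\sC$, $Y_{\tau(\eta)}/\eta\to1$ as $\eta\downarrow0$;
\item[(c)] $\int_{|y|\le1}\omega(2|y|)\nu(\diff y)<\infty$ a.s., and the family $\{\omega(\eta)/\eta^2:0<\eta\le1\}$ is tight.
\end{itemize}

\begin{lemma}\label{lem_regular}
For every $x$, the point $x+b\one$ is regular for almost every $b>-\gamma(0,x)$. If $X_t$ has a density for all $t>0$, then every $x\notin D_0$ is regular.
\end{lemma}

\begin{proof}
Replacing $x$ by $x+b\one$ adds $b$ to $Y$. Fix a path of $Y$, and let $\tau^b$ be the first time that $Y\le-b$, capped at $T$. Discard the countably many $b$ at which the monotone map $b\mapsto\tau^b$ is discontinuous. Discard also those for which $-b$ equals $\inf_{t<T}Y_t$ or an endpoint of a jump of the running infimum of $Y$. The property in (a) holds for all remaining $b$.

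Next, let $b$ be a density point of the set $\{b':\tau^{b'}<T,\ Y_{\tau^{b'}}=-b'\}$. This set contains a point $b'$ with $b-\eta\le b'\le b-\eta+o(\eta)$, and then
\[
-b'\le Y_{\tau^{b-\eta}}\le\eta-b.
\]
This is the property in (b). By Lebesgue's density theorem and Fubini's theorem, (a) and (b) hold for almost every $b$.

For (c), consider the convex function $p(\lambda):=V(0,x+(\log\lambda)\one)$. It has a second-order expansion at almost every point, so it suffices to prove (c) for $x$ when it has one at $\lambda=1$. The affine function
\[
l(\lambda):=\E\Big[e^{-r\tau}\Big(K-\lambda\sum_ie^{x_i+X^i_\tau}\Big);\ \tau<\infty,\ g(X^x_\tau)\ge0\Big]
\]
satisfies $l\le p$ and $l(1)=p(1)$, so it is the tangent to $p$ at $1$. The supermartingale property, applied from $x+\eta\one$ at the time $\tau$, gives
\[
p(e^\eta)\ge\E\big[e^{-r\tau}V(\tau,X^x_\tau+\eta\one)\big]\ge l(e^\eta)+\E[e^{-r\tau}\omega(\eta)].
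\]
Thus $\E[e^{-r\tau}\omega(\eta)]\le c\eta^2$ for $0<\eta\le2$, and (c) follows.

Suppose finally that $X$ has densities and $x\notin D_0$. By the first part, almost every point outside $D_\varepsilon$ is regular for the problem started at time $\varepsilon$. By the Markov property and dominated convergence, (a)--(c) hold on the event $\{\inf_{t\le\varepsilon}Y_t>0\}$. Its probability tends to one as $\varepsilon\downarrow0$.
\end{proof}

By homogeneity, shifting $x$ along $\one$ is equivalent to rescaling $K$. It therefore suffices to prove Theorem \ref{thm_main} for regular $x$.

\subsection{An inequality at the boundary}
Fix a smooth $k:\R^d\to[0,1]$ with $k(0)=0$ and $k(y)=1$ for $|y|\ge1$. Let $\pi(\eta)$ be the supremum norm of the generator of $X$ applied to $k(\cdot/\eta)$. The drift and the large jumps contribute $O(1/\eta)$. The jumps with $|y|\le1$ contribute at most $c\eta^{-2}\int_{|y|\le1}\min(|y|^2,\eta|y|)\nu(\diff y)$. Hence, as $\eta\downarrow0$,
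\begin{equation}\label{pi}
\pi(\eta)=O(\eta^{-2}),\qquad\text{and}\qquad\pi(\eta)=o(\eta^{-2})\quad\text{if }\Sigma=0.
\end{equation}

\begin{lemma}\label{lem_nondeg}
If $\gamma(t,x)=0$, $0<u<T-t$ and $\eta>0$, then
\[
a(x+2\eta\one)\le\int_{|y|>2\eta}z(t,x+2\eta\one+y)\nu(\diff y)+z(t,x+4\eta\one)\Big(\pi(\eta)+\frac1u\Big).
\]
\end{lemma}

\begin{proof}
Let $x':=x+\eta\one$ and
\[
\rho:=\tau_{t,x'}\wedge\inf\{v:|X_v|\ge\eta\}\wedge u,\qquad I:=\E\int_0^\rho e^{-rv}\diff v.
\]
Before $\rho$ we have $X^{x'}\le x+2\eta\one$. Since $a$ is nonincreasing, the martingale property gives
\[
0<z(t,x')\le\E\big[e^{-r\rho}z(t+\rho,X^{x'}_\rho)\big]-a(x+2\eta\one)I.
\]
If $\rho=\tau_{t,x'}$, the integrand vanishes. Otherwise $k(X_\rho/\eta)=1$ or $\rho=u$. By the monotonicity of $z$,
\[
z(t+\rho,X^{x'}_\rho)\le z(t,x+4\eta\one)\big(k(X_\rho/\eta)+1_{\{\rho=u\}}\big)+z(t,x+2\eta\one+\Delta X_\rho)1_{\{|\Delta X_\rho|>2\eta\}}.
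\]
Dynkin's formula gives $\E[e^{-r\rho}k(X_\rho/\eta)]\le\pi(\eta)I$, and clearly $\E[e^{-r\rho};\rho=u]\le I/u$. By the compensation formula, the last term contributes at most $I$ times the integral in the statement. Divide by $I>0$.
\end{proof}

\section{The cost of periodic exercise}\label{sec_cost}

\subsection{Entrance by a jump}

\begin{proposition}\label{prop_jump}
If $x$ is regular, then, as $h\downarrow0$,
\[
\E\big[e^{-r\tau}\bar\Lambda_h(\tau,X^x_\tau);\sJ\big]\to w\,\E\big[e^{-r\tau}f(\tau,X^x_\tau);\sJ\big].
\]
\end{proposition}

\begin{proof}
Let $\gamma(t,x')<0$. By \eqref{loss_bound}, the second term of $\Lambda_h(t,x';v)$ is at most $c_0\p(|X_\theta|>|\gamma(t,x')|)$. With Lemma \ref{lem_region}(i), this gives $\Lambda_h(t,x';v)\to vf(t,x')$, locally uniformly in $v$. By uniform integrability,
\[
\bar\Lambda_h(t,x')-f(t,x')\,\E R(t/h)\to0.
\]
On $\sJ$, property (a) and the continuity of $\gamma$ show that $X$ jumps at $\tau$. Almost surely, $X$ has no jump in a given null set of times. Hence the finite measure $\E[e^{-r\tau}f(\tau,X^x_\tau);\sJ,\tau\in\diff t]$ has a density. By \eqref{renewal}, the functions $\E R(\cdot/h)$ converge to $w$ in the weak-$*$ topology of $L^\infty(0,\infty)$. The claim follows.
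\end{proof}

\subsection{Entrance at the boundary: pure-jump case}

\begin{proposition}\label{prop_pure}
If $\Sigma=0$ and $x$ is regular, then $f(\tau,X^x_\tau)=0$ a.s.\ on $\sC$, and $\E[\bar\Lambda_h(\tau,X^x_\tau);\sC]\to0$ as $h\downarrow0$.
\end{proposition}

\begin{proof}
By tightness and Fatou's lemma, $\liminf_{\eta\downarrow0}\omega(4\eta)/\eta^2<\infty$ a.s. On $\sC$, apply Lemma \ref{lem_nondeg} at $(\tau,X^x_\tau)$ along a sequence that attains this lower limit. The last term tends to zero by \eqref{pi}. The integrand is at most $\omega(2|y|)$ for $|y|\le1$, and at most a multiple of $\sum_ie^{y_i}$ for $|y|>1$. By (c) and dominated convergence, $f(\tau,X^x_\tau)\le0$. Hence it is zero.

By Lemma \ref{lem_region}(i) and \eqref{renewal}, the contribution of $\alpha$ to $\E[\bar\Lambda_h(\tau,X^x_\tau);\sC]$ now tends to zero. By \eqref{loss_bound}, the contribution of $\ell_h$ is at most
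\[
\E\big[\min\{c_0,\ \omega(|X'_\theta|)/h\};\sC\big],
\]
where $X'$ is an independent copy of $X$ and $\theta\le hR(\tau/h)$. By (L3), $X'_\theta/\sqrt h\to0$ in probability on $\sC$. For every $\varepsilon>0$, the upper limit is thus at most $\sup_{\eta\le1}\E\min\{c_0,\varepsilon^2\omega(\eta)/\eta^2\}$. By tightness, this tends to zero with $\varepsilon$.
\end{proof}

\subsection{Entrance at the boundary: Gaussian case}
In this subsection, $\Sigma$ is invertible.

\begin{lemma}\label{lem_growth}
Let $T_0<T$. There are $c,u_0>0$ and a bounded nondecreasing function $\epsilon$ with $\epsilon(0+)=0$ such that, for $t\le T_0$, $0\le u\le u_0$ and $\gamma(t,x)\le\eta$ with $0<\eta\le1$,
\[
0\le z(t,x)-z(t+u,x)\le u\,\epsilon(\eta),\qquad z(t,x)\le c\eta^2.
\]
\end{lemma}

\begin{proof}
The first bound is trivial if $T=\infty$. Otherwise, let $u_0:=(T-T_0)/3$ and $\Delta(t,x):=V(t,x)-V(t+u,x)\ge0$. Apply the martingale property to the first term and the supermartingale property to the second, at the time $\tau_{t,x}\wedge v$. Since $\Delta$ vanishes on the exercise region,
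\begin{equation}\label{time_diff}
\Delta(t,x)\le\E\big[\Delta(t+v,X^x_v);\tau_{t,x}>v\big],\qquad t+v\le T-u.
\end{equation}
By \eqref{alpha_bound}, $\Delta(T-u,x)\le rKu+\E g^+(X^x_u)-g^+(x)$. For $t\le T_0+u_0$, take $v=T-u-t\ge u_0$ to get
\[
\Delta(t,x)\le rKu+\E\phi(X^x_u)-\phi(x),\qquad\phi:=\E g^+(\cdot+X_v).
\]
The function $\phi$ is a Gaussian convolution of a bounded function. Its derivatives up to order two are bounded, uniformly in $v\ge u_0$. Hence $\Delta(t,x)\le cu$ for $t\le T_0+u_0$.

A second use of \eqref{time_diff}, with $v=u_0$, gives the first bound with
\[
\epsilon(\eta):=c\,\p\big(\text{there is no }v\le u_0\text{ with }X_v\le-\eta\one\big).
\]
By (L3) and Blumenthal's zero-one law, $X$ enters the open negative orthant immediately. Thus $\epsilon(0+)=0$.

For the second bound, we may take $\eta$ small, since $z(t,x)\le Ke^\eta$. Let $u=\eta^2$. As $x-\eta\one\in D_t$, \eqref{alpha_z} and $\alpha\ge0$ give
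\[
e^{-ru}\,\p(X_u\ge\eta\one)\,z(t+u,x)\le rKu.
\]
By (L3), the probability is bounded away from zero. Combine this with the first bound.
\end{proof}

Let $\mathcal N:=\{e\in[0,\infty)^d:e\cdot\Sigma e=1\}$ and $c_1:=\min_{e\in\mathcal N}e\cdot\one>0$.

\begin{lemma}\label{lem_blowup}
Let $h_n\downarrow0$, $t_n\to t_*<T$ and $x_n\to x_*$, with $\gamma(t_n,x_n)=0$. Put $f_*:=f(t_*,x_*)$. There are a subsequence and $e\in\mathcal N$ such that, with $q(y):=f_*((e\cdot y)^+)^2$,
\begin{align}
h_n^{-1}z(t_n+h_nu,\ x_n+\sqrt{h_n}\,y)&\to q(y),\label{blow_z}\\
h_n^{-1}\alpha(t_n+h_nu,\ x_n+\sqrt{h_n}\,y;\ h_nv)&\to q(y)-\E q(y+B_v)+f_*v,\label{blow_alpha}
\end{align}
locally uniformly in $u,v\ge0$ and $y\in\R^d$.
\end{lemma}

\begin{proof}
(i) \emph{Convergence.} For $u=0$, the functions in \eqref{blow_z} are convex, and they are locally bounded by Lemma \ref{lem_growth}. Along a subsequence, they converge locally uniformly to a convex nondecreasing function $q$. It satisfies $0\le q(y)\le c|y|^2$ and vanishes on $(-\infty,0]^d$. The first bound of Lemma \ref{lem_growth} extends the convergence to $u\ge0$.

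By \eqref{alpha_z}, the limit \eqref{blow_alpha} for this $q$ amounts to
\[
h_n^{-1}\E z\big(t_n+h_n(u+v),\ x_n+\sqrt{h_n}\,y+X_{h_nv}\big)\to\E q(y+B_v)+v\int z(t_*,x_*+y')\nu(\diff y').
\]
Split the expectation according to the size of $|X_{h_nv}|$, with $N$ large and $\kappa$ small.
\begin{itemize}
\item By (L3), the part up to $N\sqrt{h_n}$ tends to $\E[q(y+B_v);|B_v|\le N]$.
\item By (L1), the part above $\kappa$ tends to $v\int_{|y'|>\kappa}z(t_*,x_*+y')\nu(\diff y')$.
\item In between, $z\le c\|X_{h_nv}\|^2$ by Lemma \ref{lem_growth}. By (L2) and (L3), this part has upper limit at most $c\,\E[\|B_v\|^2;|B_v|>N]+cv\int_{|y'|\le\kappa}\|y'\|^2\nu(\diff y')$.
\end{itemize}
Let $N\uparrow\infty$ and $\kappa\downarrow0$. The same argument applies along any convergent sequence of triples $(u,y,v)$, so the convergence is locally uniform.

(ii) \emph{The equation for $q$.} Let $\mathcal L:=\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$. The right-hand side of \eqref{blow_alpha} is nonnegative. By \eqref{alpha_bound}, \eqref{blow_z} and (L3), it is $o(v)$ as $v\downarrow0$, locally uniformly on $\{q>0\}$. Divide by $v$ and let $v\downarrow0$. In the sense of distributions,
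\[
0\le\mathcal Lq\le f_*\quad\text{on }\R^d,\qquad\mathcal Lq=f_*\quad\text{on }\{q>0\}.
\]
As $q$ is convex and $\Sigma$ is invertible, $q\in C^{1,1}$. If $f_*=0$, then $q$ is affine, hence zero, and any $e$ will do.

Let $f_*>0$. Apply Lemma \ref{lem_nondeg} at $(t_n,x_n)$ with $\eta=b\sqrt{h_n}$. By Lemma \ref{lem_growth}, dominated convergence applies to the integral. With \eqref{pi}, we obtain $f_*\le c\,q(4b\one)/b^2$ for every $b>0$. So the origin is a boundary point of the convex set $\mathcal Z:=\{q=0\}$. Choose $e$ with $\mathcal Z\subset\{e\cdot y\le0\}$ and $e\cdot\Sigma e=1$. Since $\mathcal Z$ contains the negative orthant, $e\in\mathcal N$.

(iii) \emph{Identification.} We claim that the hyperplane $\Pi:=\{e\cdot y=0\}$ lies in $\mathcal Z$. This is clear for $d=1$. For $d\ge2$, the function $p:=\one\cdot\nabla q$ is continuous, nonnegative and $\mathcal L$-harmonic outside $\mathcal Z$. On $\{e\cdot y>0\}$ it dominates the Poisson integral of its boundary values, so
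\begin{equation}\label{poisson}
\int_\Pi p(y)(1+|y|)^{-d}\diff y<\infty.
\end{equation}
Suppose that some point of $\Pi$ lies outside $\mathcal Z$. Since $\mathcal Z$ is closed and convex and contains $0$, we have $\operatorname{dist}(y,\mathcal Z)\ge c|y|$ for all large $y$ in a relatively open cone of $\Pi$. Take such a $y$, and the ball of radius $c|y|/2$ around it.

Since $\mathcal Lq=f_*$ in this ball and $q\ge0$, the ball contains a point $y'$ with $q(y')\ge c'|y|^2$. By convexity and $q(y'-|y'|\one)=0$, we have $p(y')\ge q(y')/|y'|$. Harnack's inequality now gives $p(y)\ge c''|y|$, which contradicts \eqref{poisson}.

Thus $\Pi\subset\mathcal Z$, and by monotonicity $\mathcal Z=\{e\cdot y\le0\}$. The function $q-f_*((e\cdot y)^+)^2$ is $C^1$ and $\mathcal L$-harmonic off $\Pi$, hence everywhere. It vanishes on a half-space, so it is zero.
\end{proof}

We next solve the limiting problem. Let $\beta$ be a standard real Brownian motion independent of $G$.

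\begin{lemma}\label{lem_profile}
There is a continuous function $Q$ on $\R$, vanishing on $(-\infty,0]$, such that
\[
Q(y)=\big(\E Q(y+\beta_G)-\E G\big)^+\quad(y\in\R),\qquad Q(y)=y^2-\frac w2+o(1)\quad(y\uparrow\infty).
\]
\end{lemma}

\begin{proof}
The step $\beta_G$ is symmetric, has no atoms and has variance $\E G$. Let $H$ be the first ascending ladder height of the corresponding random walk. By \cite[Sections XVIII.3 and XVIII.5]{F}, $\E H<\infty$ and
\begin{equation}\label{WH}
1-\E e^{-u^2G/2}=\big|1-\E e^{iuH}\big|^2,\qquad u\in\R.
\end{equation}
Letting $u\to0$ gives $2(\E H)^2=\E G$.

Let $O$ and $O'$ be independent with density $\p(H>y)/\E H$ on $(0,\infty)$. Let $G^*$ be independent of $\beta$ with density $\p(G>t)/\E G$, so that $\E G^*=w$. Dividing \eqref{WH} by $u^2\E G/2$ gives
\[
\E e^{-u^2G^*/2}=|\E e^{iuO}|^2.
\]
Thus $O-O'$ has the law of $\beta_{G^*}$, and
\begin{equation}\label{variance}
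\operatorname{Var}O=w/2.
\end{equation}
In particular, $\E H^3<\infty$. Put $m:=\E O=\E H^2/(2\E H)$.

With independent copies $H_j$ of $H$, define
\[
F(y):=2\E H\sum_{n\ge0}\E(y-H_1-\cdots-H_n)^+,\qquad Q(y):=F(y-m).
\]
Then $F(y)-\E F(y-H)=2y^+\E H$. Read as a convolution identity, \eqref{WH} gives
\[
\E F(y+\beta_G)-F(y)=2\E H\,\big(\E(y+H)^+-y^+\big).
\]
The right-hand side equals $\E G$ for $y\ge0$. It is at most $\E G$ for $y<0$, where $F=0$. This proves the equation for $Q$.

Let $P(y):=(y+m)^2-w/2$, so that $P(y)-\E P(y-H)=2y\,\E H$. On $[0,\infty)$, the function $F-P$ solves the renewal equation for $H$ with forcing term $-\E[P(y-H);H>y]$. This term is continuous and bounded in absolute value by $c\,\E[1+(H-y)^2;H>y]$, which is decreasing and integrable. Hence it is directly Riemann integrable. By \eqref{variance}, its integral is $-\E H\cdot\E P(-O)=0$. The key renewal theorem gives $F(y)-P(y)\to0$ as $y\uparrow\infty$.
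\end{proof}

\begin{proposition}\label{prop_gauss}
There is a function $\chi$, with $\chi(N)\to0$ as $N\uparrow\infty$, that has the following property. If $t_h\to t_*<T$, $x_h\to x_*$ and $\gamma(t_h,x_h)/\sqrt h\to N\in(0,\infty)$ as $h\downarrow0$, then
\[
\limsup_{h\downarrow0}\Big|\bar\Lambda_h(t_h,x_h)-\frac w2f(t_*,x_*)\Big|\le\chi(N).
\]
\end{proposition}

\begin{proof}
The function $L(y):=(y^+)^2-Q(y)$ is bounded and continuous. It vanishes on $(-\infty,0]$ and tends to $w/2$ at $+\infty$. Put
\begin{align*}
M(y,v)&:=(y^+)^2-\E((y+\beta_v)^+)^2+v+\E L(y+\beta_v)\\
&\phantom{:}=\int_0^v\p(y+\beta_u<0)\diff u+\E L(y+\beta_v).
\end{align*}
The equation for $Q$ becomes
\begin{equation}\label{dp_limit}
L(y)=\min\{(y^+)^2,\ \E M(y,G)\}.
\end{equation}
As $y\uparrow\infty$, $M(y,v)\to w/2$ locally uniformly in $v$. Also $|M(y,v)|\le v+\sup|L|$. By \eqref{renewal},
\[
\chi(N):=rK\sup_{y\ge c_1N}\ \sup_{t\ge0}\E\Big|M(y,R(t))-\frac w2\Big|\xrightarrow{N\uparrow\infty}0.
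\]

Take any sequence $h_n\downarrow0$. Pass to the subsequence of Lemma \ref{lem_blowup} for $t_n:=t_{h_n}$ and $x_n:=x_{h_n}-\gamma(t_n,x_{h_n})\one$. Define
\[
\mathcal E(u,y):=\limsup_{n\to\infty,\ (u',y')\to(u,y)}\Big|h_n^{-1}\ell_{h_n}(t_n+h_nu',\ x_n+\sqrt{h_n}\,y')-f_*L(e\cdot y')\Big|,
\]
where $u,u'\ge0$. This function is bounded and upper semicontinuous. By \eqref{loss_bound} and \eqref{blow_z}, it vanishes where $e\cdot y\le0$.

Now compare \eqref{dp} with \eqref{dp_limit}, noting that $e\cdot B$ is a standard Brownian motion. The terms in $z$ and $\alpha$ converge by Lemma \ref{lem_blowup}. For the term in $\ell_h$, use (L3) and the reverse Fatou lemma. The bound $\Lambda_h\le rKv+c_0$ allows us to integrate over the law of $G$, and we obtain
\[
\mathcal E(u,y)\le\E\,\mathcal E(u+G,y+B_G).
\]
So $\mathcal E(u+\Gamma_j,y+B_{\Gamma_j})$, $j\ge0$, is a bounded submartingale. The symmetric random walk $e\cdot(y+B_{\Gamma_j})$ enters $(-\infty,0]$ a.s. Optional sampling gives $\mathcal E\equiv0$.

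Together with \eqref{blow_alpha} and (L3), this yields
\[
\Lambda_{h_n}(t_n,x_{h_n};v)\to f_*M(Ne\cdot\one,v),
\]
locally uniformly in $v$. We have $e\cdot\one\ge c_1$ and $f_*\le rK$. By \eqref{renewal}, the asserted bound holds along the subsequence. Since $(h_n)$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}
By Lemma \ref{lem_regular}, we may assume that $x$ is regular. If $\Sigma=0$, let $\rho_h:=\tau$. Otherwise, fix $N>0$ and let $\rho_h:=\tau(N\sqrt h)$. Put
\[
I_h:=e^{-r\rho_h}\bar\Lambda_h(\rho_h,X^x_{\rho_h})\in[0,2c_0],\qquad f_\tau:=f(\tau,X^x_\tau).
\]
Outside $\sC$, property (a) gives $\rho_h=\tau$ for small $h$. Hence, by Proposition \ref{prop_jump},
\begin{equation}\label{off_C}
\E[I_h;\tau=T]\to0,\qquad\E[I_h;\sJ]\to w\,\E[e^{-r\tau}f_\tau;\sJ].
\end{equation}
If $\Sigma=0$, Proposition \ref{prop_pure} gives $\E[I_h;\sC]\to0$ and $f_\tau=0$ on $\sC$.

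If $\Sigma$ is invertible, then on $\sC$ we have $\rho_h\uparrow\tau$ and $Y_{\rho_h}/\sqrt h\to N$, by (a) and (b). In particular $\rho_h<\tau$ for small $h$, and quasi-left-continuity gives $X_{\rho_h}\to X_{\tau-}=X_\tau$. Proposition \ref{prop_gauss} shows that
\begin{equation}\label{on_C}
\limsup_{h\downarrow0}\Big|I_h-\frac w2e^{-r\tau}f_\tau\Big|\le\chi(N)\quad\text{a.s.\ on }\sC.
\end{equation}

\emph{Upper bound.} Lemma \ref{lem_reduction} gives $\ell_h(0,x)/h\le\E I_h$. Using the above limits, and letting $N\uparrow\infty$ in the Gaussian case, we get $\limsup_{h\downarrow0}\ell_h(0,x)/h\le wC(x)$.

\emph{Lower bound.} Let $\rho_h':=\rho_h\wedge\inf\{t:z(t,X^x_t)\le c_0h\}$. Lemma \ref{lem_reduction} holds with equality at $\rho_h'$, so
\begin{equation}\label{lower}
\ell_h(0,x)/h\ge\E[I_h;\rho_h'=\rho_h].
\end{equation}
On $\sJ$, by (a), the set $\{(t,X^x_t):t<\tau\}$ has compact closure in $\{\gamma>0\}$. There $z$ is bounded away from zero, so $\rho_h'=\rho_h$ for small $h$. With \eqref{off_C}, this completes the proof when $\Sigma=0$.

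Let $\Sigma$ be invertible. We claim that $\rho_h'=\rho_h$ for small $h$ also on
\[
\sC_N:=\sC\cap\{f_\tau c_1^2N^2>c_0\}.
\]
If not, there are $h_n\downarrow0$ and $t_n<\tau$ with $z(t_n,X^x_{t_n})\le c_0h_n$ and $Y_{t_n}>N\sqrt{h_n}$. By (a), $z(t,X^x_t)$ is bounded away from zero on $[0,t']$ for each $t'<\tau$. Hence $t_n\to\tau$, and $x_n:=X^x_{t_n}-Y_{t_n}\one\to X^x_\tau$. Along a subsequence, Lemma \ref{lem_blowup} gives
\[
c_0\ge h_n^{-1}z(t_n,x_n+N\sqrt{h_n}\one)\to f_\tau(Ne\cdot\one)^2>c_0,
\]
a contradiction. Now \eqref{off_C}, \eqref{on_C} and \eqref{lower} yield
\[
\liminf_{h\downarrow0}\frac{\ell_h(0,x)}h\ge w\,\E[e^{-r\tau}f_\tau;\sJ]+\frac w2\E[e^{-r\tau}f_\tau;\sC_N]-\chi(N).
\]
As $N\uparrow\infty$, the events $\sC_N$ increase to $\sC\cap\{f_\tau>0\}$. This proves \eqref{main}. \qed

\section{Spectrally one-sided case}\label{sec_one_sided}

We end by evaluating $C(x)$ in the setting of \cite[Section 4]{PY}. Let $d=1$, $T=\infty$ and $\Sigma=\sigma^2$, and suppose that $X$ has one-sided jumps and does not have monotone paths. The American put is exercised below a constant barrier $A$ \cite{M}. We take $y:=x-\log A>0$. Theorem \ref{thm_main} then applies for every $y$ if $\sigma>0$, and for almost every $y$ otherwise.

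\subsection{Spectrally negative \lev case}
Let $\psi$, $\Phi$ and $W^{(r)}$ be the Laplace exponent of $X$, its right inverse and the $r$-scale function. Put
\[
Z^{(r)}(y,\theta):=e^{\theta y}\Big(1+(r-\psi(\theta))\int_0^ye^{-\theta u}W^{(r)}(u)\diff u\Big).
\]
We use the first passage identities (see \cite{AI,KKR})
\[
F_\theta(y):=\E\big[e^{-r\tau+\theta(y+X_\tau)};\tau<\infty\big]=Z^{(r)}(y,\theta)-\frac{\psi(\theta)-r}{\theta-\Phi(r)}W^{(r)}(y),
\]
understood as a limit if $\theta=\Phi(r)$, and
\[
\E[e^{-r\tau};\sC]=\frac{\sigma^2}2\big(W^{(r)\prime}(y)-\Phi(r)W^{(r)}(y)\big),
\]
understood as zero if $\sigma=0$. There are no upward jumps, so $f=a$ on the exercise region. Therefore
\[
C(x)=rKF_0(y)-\delta AF_1(y)-\frac{\sigma^2}4(rK-\delta A)\big(W^{(r)\prime}(y)-\Phi(r)W^{(r)}(y)\big).
\]

\subsection{Spectrally positive \lev case}
Now let $\Phi$ refer to $-X$. Here $\sJ$ is a null event, $A=K\Phi(r)/(1+\Phi(r))$, and $V(0,x)=(K-A)e^{-\Phi(r)y}$. As $y\downarrow0$,
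\[
z(0,x)\sim\tfrac12\Phi(r)(1+\Phi(r))(K-A)y^2.
\]
Lemma \ref{lem_blowup} (if $\sigma>0$) and Proposition \ref{prop_pure} (if $\sigma=0$) identify $f$ at the barrier, and we obtain
\[
C(x)=\frac{\sigma^2}4\Phi(r)(1+\Phi(r))\,V(0,x).
\]
For Poisson dates, this can be checked independently. Above the Poisson barrier, the formulas of \cite{PY} give
\[
\frac{V^{\rm P}_\lambda}V=\Big(1-\frac{\Phi(r)}{\Phi(r+\lambda)}\Big)\Big(1+\frac1{\Phi(r+\lambda)}\Big)^{\Phi(r)}=1-\frac{\sigma^2\Phi(r)(1+\Phi(r))}{4\lambda}+o(1/\lambda),
\]
because $\lambda/\Phi(r+\lambda)^2\to\sigma^2/2$. By Corollary \ref{cor}, the same closed form with $\lambda=2/h$ prices the perpetual Bermudan put up to $o(h)$.

\begin{thebibliography}{99}
\footnotesize
\bibitem{AI} {\sc Albrecher, H. and Ivanovs, J.} Strikingly simple identities relating exit problems for \lev processes under continuous and Poisson observations. {\it Stochastic Process. Appl.} {\bf 127}, 643--656, (2017).
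\bibitem{BP} {\sc Barles, G. and Perthame, B.} Discontinuous solutions of deterministic optimal stopping time problems. {\it RAIRO Mod\'el. Math. Anal. Num\'er.} {\bf 21}, 557--579, (1987).
\bibitem{C} {\sc Caffarelli, L.A.} The obstacle problem revisited. {\it J. Fourier Anal. Appl.} {\bf 4}, 383--402, (1998).
\bibitem{DW02} {\sc Dupuis, P. and Wang, H.} Optimal stopping with random intervention times. {\it Adv. Appl. Probab.} {\bf 34}, 141--157, (2002).
\bibitem{DW05} {\sc Dupuis, P. and Wang, H.} On the convergence from discrete to continuous time in an optimal stopping problem. {\it Ann. Appl. Probab.} {\bf 15}, 1339--1366, (2005).
\bibitem{FO} {\sc Fang, F. and Oosterlee, C.W.} Pricing early-exercise and discrete barrier options by Fourier-cosine series expansions. {\it Numer. Math.} {\bf 114}, 27--62, (2009).
\bibitem{F} {\sc Feller, W.} {\it An introduction to probability theory and its applications, Vol.\ II.} Second edition, Wiley, (1971).
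\bibitem{GJ} {\sc Geske, R. and Johnson, H.E.} The American put option valued analytically. {\it J. Finance} {\bf 39}, 1511--1524, (1984).
\bibitem{H} {\sc Howison, S.} A matched asymptotic expansions approach to continuity corrections for discretely sampled options. Part 2: Bermudan options. {\it Appl. Math. Finance} {\bf 14}, 91--104, (2007).
\bibitem{HRW} {\sc Howison, S., Reisinger, C., and Witte, J.H.} The effect of nonsmooth payoffs on the penalty approximation of American options. {\it SIAM J. Financial Math.} {\bf 4}, 539--574, (2013).
\bibitem{Kal} {\sc Kallenberg, O.} {\it Foundations of modern probability.} Second edition, Springer, (2002).
\bibitem{KKR} {\sc Kuznetsov, A., Kyprianou, A.E., and Rivero, V.} The theory of scale functions for spectrally negative \lev processes. {\it L\'evy Matters II}, Springer, (2013).
\bibitem{LYA} {\sc Lai, T.L., Yao, Y.-C., and AitSahlia, F.} Corrected random walk approximations to free boundary problems in optimal stopping. {\it Adv. Appl. Probab.} {\bf 39}, 753--775, (2007).
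\bibitem{LM08} {\sc Lamberton, D. and Mikou, M.} The critical price for the American put in an exponential \lev model. {\it Finance Stoch.} {\bf 12}, 561--581, (2008).
\bibitem{LM13} {\sc Lamberton, D. and Mikou, M.} Exercise boundary of the American put near maturity in an exponential \lev model. {\it Finance Stoch.} {\bf 17}, 355--394, (2013).
\bibitem{M} {\sc Mordecki, E.} Optimal stopping and perpetual options for \lev processes. {\it Finance Stoch.} {\bf 6}, 473--493, (2002).
\bibitem{PPY} {\sc Palmowski, Z., P\'erez, J.L., and Yamazaki, K.} Double continuation regions for American options under Poisson exercise opportunities. {\it arXiv} {\bf 2004.03330}, (2020).
\bibitem{PY} {\sc P\'erez, J.L. and Yamazaki, K.} American options under periodic exercise opportunities. {\it arXiv} {\bf 1708.04163}, (2017).
\bibitem{PS} {\sc Peskir, G. and Shiryaev, A.} {\it Optimal stopping and free-boundary problems.} Birkh\"auser, (2006).
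\bibitem{ST} {\sc Saarinen, H. and Taipale, T.} Erlangization of exercise opportunities in optimal stopping. {\it arXiv} {\bf 2612.16690}, (2026).
\bibitem{S} {\sc Siegmund, D.} Corrected diffusion approximations in certain random walk problems. {\it Adv. Appl. Probab.} {\bf 11}, 701--719, (1979).
\end{thebibliography}

\end{document}
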